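# A Sharp Consistency Threshold for Derivative Based Classifiers on Noisy Sampled Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers built on smoothing spline derivatives are known to be consistent for exactly measured curves, under a moment or nesting condition, when the sample size $n$ tends to infinity before the grid is refined. We remove these conditions, allow measurement errors, and let the sample and the grid grow together. The Gaussian Support Vector Machine then has a sharp threshold. If $\gamma$ is its kernel parameter and $T$ is the energy of the differentiated noise, it can be made universally consistent exactly when $ne^{-2\gamma T}\to\infty$, under a concentration condition on the noise. On a regular grid of $p$ points we compute the critical smoothing parameter, constant included. For $n$ polynomial in $p$ and Gaussian errors, no tuning of the kernel changes its exponent.

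## 1 Introduction

Near infrared spectra are often differentiated before they are classified, because their shape tends to be more informative than their level. A spectrometer only returns finitely many noisy values, however, and differentiation amplifies noise. One would like to know how much smoothing is needed for a classifier built on estimated derivatives to reach the Bayes risk of the underlying curves.

Rossi and Villa [15] proved that a consistent multivariate algorithm, applied to smoothing spline derivatives of order $m$, reaches this risk in an iterated limit: the sample size goes to infinity first, and the grid is refined afterwards. They assume exact measurements, uniform grids, and either nested grids or a second moment for the $m$-th derivative. The journal version [16] adds quasi-uniform grids and regression, and keeps the other restrictions.

Joint limits have since been obtained under further hypotheses. Forzani, Fraiman and Llop [9] treat local averaging rules, with a Besicovitch condition and a condition tying the sample size to the discretization error. Fiedler [8] treats Support Vector Machines (SVM) whose Hilbert space inputs are estimated, when the estimation error vanishes fast enough in norm. Minimax rates are known for Gaussian populations [20] and over smoothness classes [14]. Carroll, Delaigle and Hall [3] describe the effect of presmoothing on centroid and quadratic classifiers. To our knowledge, no necessary and sufficient condition for universal consistency of the derivative based scheme has been given.

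This paper gives three results.

- For an arbitrary consistent algorithm, the conclusion of [15] holds if and only if the mesh of the grids tends to zero, with or without noise and for any smoothing parameters. A validation step upgrades it to an unrestricted joint limit (Theorem 1).
- The main result (Theorem 2) is the exact condition for joint consistency of the unmodified scheme with a Gaussian SVM. It covers regimes in which the estimated derivatives do not converge.
- Undersmoothing by a power of the grid size cannot be repaired by tuning the SVM, as long as the sample size is polynomial in the grid size (Theorem 3).

Several ideas come from high dimensional statistics. El Karoui [7] showed that concentrated noise rescales the off-diagonal entries of a Gaussian kernel matrix. We need this with a relative error, since the scale factor may vanish. The bias of the SVM toward the larger class is known for fixed sample size [11, 13]. Theorem 3 is a classification counterpart of the polynomial barrier for kernel regression [6, 10].

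Section 2 describes the model. Section 3 studies the action of splines on noise, and Section 4 proves the consistency results.

## 2 Setting and notation

Fix an integer $m\ge1$. Let $\mathcal H$ be the Sobolev space of order $m$ on $[0,1]$, and put $J(u)=\int_0^1(D^mu)^2$. As in [12, 15], $\mathcal H$ carries the Hilbert norm
$$\|u\|^2=J(u)+|Bu|^2 ,$$
where $B:\mathcal H\to\mathbb R^m$ is a continuous linear map that is injective on polynomials of degree less than $m$. This norm is equivalent to the usual one. We write $|\cdot|$ for Euclidean norms, and $\lesssim$, $\asymp$ for bounds up to constants that do not depend on the grid or the sample size.

The pair $(X,Y)$ has an arbitrary Borel law on $\mathcal H\times\{-1,1\}$, with Bayes risk $L^*$. The best constant rule has risk $L_0=\min\{P(Y=1),P(Y=-1)\}$.

For each $d$, the grid $\tau_d$ consists of $p=p_d\ge m$ points $t_1<\dots<t_p$. Its mesh $h_d$ is the largest length of an interval of $[0,1]$ containing no grid point. We write $N_d(I)$ for the number of grid points in $I$, and $u^{\tau_d}=(u(t_l))_{l\le p}$. The index $d$ is often omitted. A curve is observed through
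$$W=X^{\tau_d}+\varepsilon .$$

**Assumption 1.** *The error is $\varepsilon=G_d\eta$, where $G_d$ is a deterministic matrix and $\eta$ is independent of $(X,Y)$. The coordinates of $\eta$ are independent, centered, of unit variance, and satisfy $\mathbb Ee^{t\eta_l}\le e^{c_0t^2}$ for all $t$, with $c_0$ fixed. The covariances $\Gamma_d=G_dG_d^T$ are bounded in operator norm.*

Exact measurements correspond to $\Gamma_d=0$. A classifier $\phi$ is built from $n$ independent copies $(W_i,Y_i)$ of $(W,Y)$. Its risk $L(\phi)\ge L^*$ is the conditional probability, given the learning set, that $\phi(W)\neq Y$. A sequence of classifiers is **universally consistent** if its expected risk tends to $L^*$ for every law of $(X,Y)$.

For $w\in\mathbb R^p$ and $\lambda=\lambda_d>0$, the smoothing spline is
$$Sw=\arg\min_{u\in\mathcal H}\ \frac1p|w-u^{\tau_d}|^2+\lambda J(u).\tag{1}$$
For $\lambda=0$, $Sw$ is the interpolant that minimizes $J$, also denoted $S_0w$. The map $S$ is linear [12], so the reconstructed curve splits into signal and noise:
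$$Z=SW=A_dX+\xi,\qquad A_dx=Sx^{\tau_d},\qquad \xi=S\varepsilon .$$
The proofs treat the two terms separately. The first converges to $X$. The second may be large, but its norm concentrates and it is nearly orthogonal to any fixed curve.

## 3 Smoothing splines and differentiated noise

### 3.1 Splines and sampled curves

The map $S$ is injective. This is clear for $\lambda=0$. For $\lambda>0$, if $Sw=0$, the Euler equation of (1) gives $w^Tu^{\tau_d}=0$ for all $u$, so $w=0$. Hence
$$\|Sw\|^2=w^TMw=|Qw|^2$$
for a positive definite matrix $M$ with Cholesky factor $Q$. The scheme of [15] runs a multivariate algorithm on $(QW_i,Y_i)_{i\le n}$. We call the resulting classifier $\phi_{n,d}$.

Our main example is the usual soft margin SVM, with cost $C>0$ and kernel $k(z,z')=e^{-\gamma\|z-z'\|^2}$. The $QW_i$ and the $Z_i=SW_i$ have the same Gram matrix. The SVM therefore predicts the sign of $\hat f(Z)+\hat b$, where $(\hat f,\hat b)$ minimizes
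$$\tfrac12\|f\|_k^2+C\sum_{i=1}^n\bigl(1-Y_i(f(Z_i)+b)\bigr)_+\tag{2}$$
over $b\in\mathbb R$ and $f$ in the reproducing kernel Hilbert space of $k$ on $\mathcal H$. Any measurable choice of minimizer is allowed. If all labels agree, we take $\hat f=0$ and $\hat b=Y_1$.

Two elementary bounds will be needed. Fix open intervals $I_1,\dots,I_m\subset[0,1]$ with disjoint closures. Then
$$\|u\|^2\lesssim J(u)+\sum_{j=1}^m\inf_{I_j}u^2 .\tag{3}$$
Indeed, $u$ differs from its Taylor polynomial of degree $m-1$ by a function whose norm and supremum are $\lesssim J(u)^{1/2}$. Lagrange's formula bounds that polynomial by its values at one point of each $I_j$.

Define the symmetric matrix $M_1$ by $w^TM_1w=J(Sw)$. Comparison with $u=0$ in (1) gives $|(Sw)^{\tau_d}|\le2|w|$ and $p\lambda J(Sw)\le|w|^2$. Since $N_d(I)\ge|I|/h_d-1$, inequality (3) yields, for small $h_d$,
$$\|M\|_{op}\lesssim h_d+\|M_1\|_{op},\qquad \|M_1\|_{op}\le 1/(p\lambda).\tag{4}$$

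### 3.2 Splines and measurement errors

The size of $\|\xi\|^2$ and of its fluctuations are measured by
$$T=T_d=\operatorname{tr}(M\Gamma)=\mathbb E\|\xi\|^2,\qquad s=s_d=\bigl(\operatorname{tr}[(M\Gamma)^2]\bigr)^{1/2}.$$
Primes on random variables denote independent copies.

**Lemma 1.** *Under Assumption 1, let $\zeta$ be either $\xi$ or $\xi-\xi'$.*

1. *For all $u>0$, $P\bigl(\bigl|\|\zeta\|^2-\mathbb E\|\zeta\|^2\bigr|>u\bigr)\le2e^{-cu/s}$, where $c>0$ depends only on $c_0$.*
2. *If $s_d\to0$, and $V_d$ is independent of $\zeta$ and tends to $V$ in probability in $\mathcal H$, then*
$$e^{\gamma\mathbb E\|\zeta\|^2}e^{-\gamma\|V_d+\zeta\|^2}\to e^{-\gamma\|V\|^2}\quad\text{in }L^2 .$$
3. *For all $v\in\mathcal H$ and $\theta>0$, $\mathbb Ee^{-\theta\|v+\xi-\xi'\|^2}\le\mathbb Ee^{-\theta\|\xi-\xi'\|^2}$.*

*Proof.* The Hanson–Wright inequality [17] states that
$$P(|\eta^TF\eta-\operatorname{tr}F|>u)\le2\exp\bigl(-c\min\{u^2/\|F\|_{HS}^2,\ u/\|F\|_{op}\}\bigr).$$
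Apply it to $F=G^TMG$, for which $\|F\|_{op}\le\|F\|_{HS}=s$. This proves 1 for $u\ge s$, and the case $u<s$ is trivial once $c\le\log2$. For $\xi-\xi'$, use the vector $(\eta-\eta')/\sqrt2$.

Assumption 1 also gives $\mathbb Ee^{\langle v,\zeta\rangle}\le e^{2c_0s\|v\|^2}$. The variable in 2 equals
$$\exp\bigl(-\gamma\|V_d\|^2-2\gamma\langle V_d,\zeta\rangle-\gamma(\|\zeta\|^2-\mathbb E\|\zeta\|^2)\bigr),$$
so it converges in probability. By Cauchy–Schwarz, its fourth moment given $V_d=v$ is at most
$$e^{(-4\gamma+256c_0\gamma^2s)\|v\|^2}\Bigl(\mathbb Ee^{-8\gamma(\|\zeta\|^2-\mathbb E\|\zeta\|^2)}\Bigr)^{1/2}.$$
By 1, this is bounded uniformly in $v$ for small $s$. Convergence in $L^2$ follows.

For 3, work in a finite dimensional space containing $v$ and the range of $S$. There $e^{-\theta\|y\|^2}=\mathbb Ee^{i\sqrt{2\theta}\langle g,y\rangle}$ with $g$ standard Gaussian. The claim follows because the characteristic function of $\xi-\xi'$ is nonnegative. ∎

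### 3.3 Regular grids

We speak of the **regular case** when the following hold:

- $p_d\to\infty$ and $\lambda_d\to0$, with $\lambda_d=0$ allowed;
- $\Gamma_d=\sigma^2I$ for a fixed $\sigma>0$;
- $t_l\in[(l-1)/p,l/p]$ and $t_{l+1}-t_l\ge1/(2p)$.

The eigenvalue estimates in the next proof are classical (see [19]). We derive them in the form needed here.

**Lemma 2.** *In the regular case, let $R=\min\{p,\lambda^{-1/(2m)}\}$. Then $T\asymp R^{2m+1}/p$ and $s\lesssim T/\sqrt R$. If $R=o(p)$, then*
$$T\sim\sigma^2c_m\frac{R^{2m+1}}p,\qquad c_m=\frac1{4m^2\sin(\pi/(2m))}.$$

*Proof.* Let $\nu_1\le\nu_2\le\cdots$ be the eigenvalues of $J$ on $\mathcal H$ relative to the $L^2$ norm $\|\cdot\|_2$. Exactly $m$ of them vanish. Periodic functions form a subspace of codimension $m$, on which the eigenvalues are $(2\pi\lfloor j/2\rfloor)^{2m}$. The min-max principle therefore gives $\nu_j\sim(\pi j)^{2m}$.

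Let $\mu_1\le\dots\le\mu_p$ be the eigenvalues of $w\mapsto J(S_0w)$ relative to $|w|^2/p$. The first $m$ vanish. Comparison with a step function, and the Sobolev interpolation inequality, give
$$\Bigl|\,p^{-1/2}|u^{\tau_d}|-\|u\|_2\Bigr|\le\frac{\|Du\|_2}{p}\lesssim\frac jp\Bigl(\|u\|_2+j^{-m}J(u)^{1/2}\Bigr)\qquad(j\ge1).$$
We apply this in two ways, for $m<j\le p$. Every $j$-dimensional space of interpolating splines contains a nonzero $u$ that is $L^2$-orthogonal to the first $j-1$ eigenfunctions, so that $\|u\|_2^2\le J(u)/\nu_j$. On the span of the first $j$ eigenfunctions, $J(S_0u^{\tau_d})\le J(u)\le\nu_j\|u\|_2^2$. By min-max, for some constant $c$,
$$\mu_j\ge\nu_j(1+cj/p)^{-2},\qquad\text{and}\qquad\mu_j\le\nu_j(1-cj/p)^{-2}\ \text{ if }cj<p .$$
Interpolation by disjoint bumps of width $1/(2p)$ shows that $\mu_p\lesssim p^{2m}$. Thus $\mu_j\asymp j^{2m}$ for $m<j\le p$, and $\mu_j\sim(\pi j)^{2m}$ when $j\to\infty$ with $j=o(p)$.

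Diagonalizing (1) shows that the eigenvalues of $M_1$ are $\mu_j/(p(1+\lambda\mu_j)^2)$. Separating $j\le R$ from $j>R$ gives
$$\operatorname{tr}M_1\asymp R^{2m+1}/p,\qquad\|M_1\|_{op}\lesssim R^{2m}/p .$$
By (4), $\|M\|_{op}\lesssim R^{2m}/p$ as well. The matrix $M-M_1$ is positive semidefinite of rank at most $m$, so $\operatorname{tr}M=(1+O(1/R))\operatorname{tr}M_1$. Moreover $s^2\le\sigma^2\|M\|_{op}T\lesssim T^2/R$.

If $R=o(p)$, dominated convergence gives
$$\frac{p\operatorname{tr}M_1}{R^{2m+1}}\to\int_0^\infty\frac{(\pi u)^{2m}}{(1+(\pi u)^{2m})^2}\,du=c_m .\qquad∎$$

## 4 Consistency

### 4.1 Spline approximation

We need convergence of $A_dx$ in the norm that the classifier uses. It holds on very irregular grids.

**Assumption 2.** *The mesh $h_d$ tends to $0$, and $p_d\lambda_d/N_d(I)\to0$ for every nonempty open interval $I\subset[0,1]$.*

The second condition follows from $p_d\lambda_dh_d\to0$. For the quasi-uniform grids of [16], it just means $\lambda_d\to0$.

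**Lemma 3.** *Under Assumption 2, $\|A_dx-x\|\to0$ for every $x\in\mathcal H$.*

*Proof.* Put $u_d=A_dx$. Comparison with $u=x$ in (1) gives
$$J(u_d)\le J(x),\qquad|(u_d-x)^{\tau_d}|^2\le p\lambda J(x),$$
and both bounds also hold for $\lambda=0$. Hence $\inf_I|u_d-x|\to0$ for every open interval $I$, and $(u_d)$ is bounded by (3).

A weakly convergent subsequence converges uniformly. Its limit agrees with $x$ somewhere in the closure of each $I$, so it equals $x$. Thus $u_d\to x$ weakly, and in particular $Bu_d\to Bx$. Finally, weak convergence and $J(u_d)\le J(x)$ imply $D^mu_d\to D^mx$ in $L^2$. ∎

### 4.2 Bayes risk approximation

We use Zhang's inequality [21]. If a real variable $U$ is conditionally independent of $Y$ given $X$, then
$$P(\operatorname{sign}U\ne Y)-L^*\le\mathbb E(1-YU)_+-2L^* .\tag{5}$$
The next lemma is a form of the universality of Gaussian kernels on Hilbert spaces [4, 22].

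**Lemma 4.** *For every $\epsilon>0$, some finite linear combination $f$ of functions $k(y,\cdot)$ satisfies $\mathbb E(1-Yf(X))_+\le2L^*+\epsilon$.*

*Proof.* The Bayes classifier has hinge risk $2L^*$, so it suffices to prove density in $L^1(P_X)$. Suppose that a bounded function $g$ annihilates every $k(y,\cdot)$. Then the signed measure $g(x)e^{-\gamma\|x\|^2}P_X(dx)$ has zero Laplace transform. That transform is entire along each direction, so the Fourier transform vanishes too. As $\mathcal H$ is separable, $g=0$ almost surely. ∎

This is enough to treat an arbitrary algorithm. For the joint limit we add a validation step modeled on [2]. Let $Z^\circ$ be the spline of $W$ with parameter $1/(p\sqrt{h_d})$. Fix an orthonormal basis $(e_j)$ of $\mathcal H$, draw one uniform variable $\theta\in[0,1]$, and set
$$\Pi_\ell(u)=\bigl(\lfloor\ell\langle u,e_j\rangle+\theta\rfloor\bigr)_{j\le\ell}.$$
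For each $1\le\ell,r\le n/2$, train the algorithm on $(\Pi_\ell(Z_i^\circ),Y_i)_{i\le r}$. Among these classifiers and $\phi_{\lfloor n/2\rfloor,d}$, let $\phi^{val}_{n,d}$ be one with the fewest errors on the observations with $i>n/2$.

**Theorem 1.** *Let Assumption 1 hold, let the $\lambda_d\ge0$ be arbitrary, and let the algorithm be universally consistent in each finite dimension. The following are equivalent:*

1. *$h_d\to0$;*
2. *$\lim_{d\to\infty}\lim_{n\to\infty}\mathbb EL(\phi_{n,d})=L^*$ for every law of $(X,Y)$;*
3. *$\lim_{\min(n,d)\to\infty}\mathbb EL(\phi^{val}_{n,d})=L^*$ for every law of $(X,Y)$.*

*Proof.* If 1 fails, infinitely many grids miss a fixed open interval. Take $x\ne0$ supported there, $Y$ uniform, and $X=Yx$. Then $L^*=0$, while every classifier has risk $1/2$ on those grids. So 2 and 3 fail.

Assume 1. For all but countably many $\theta$, every $\Pi_\ell$ is almost surely constant near $X$. Condition on such a $\theta$. Lemma 3 applies to the signal part of $Z^\circ$. By (4), each coordinate of its noise part has variance $\lesssim\sqrt{h_d}$. Therefore, for each $\ell$,
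$$\pi_{\ell,d}:=P\bigl(\Pi_\ell(Z^\circ)\ne\Pi_\ell(X)\bigr)\to0 .$$
As $\ell\to\infty$, the curves $\sum_{j\le\ell}\ell^{-1}\Pi_\ell(X)_je_j$ converge to $X$. The function in Lemma 4 is bounded and continuous. By (5), given $\epsilon>0$, we can therefore fix $\ell$ such that $(\Pi_\ell(X),Y)$ has Bayes risk at most $L^*+\epsilon$.

Since $Q$ is invertible, the inner limit in 2 is the Bayes risk of $(W,Y)$. It lies between $L^*$ and $L^*+\epsilon+\pi_{\ell,d}$, which proves 2.

For 3, fix $r$ such that the algorithm trained on $r$ copies of $(\Pi_\ell(X),Y)$ has expected risk at most $L^*+2\epsilon$. Then candidate $(\ell,r)$ has expected risk at most $L^*+2\epsilon+(r+1)\pi_{\ell,d}$. By Hoeffding's inequality, selecting among $O(n^2)$ candidates adds $O(\sqrt{\log n/n})$, uniformly in $d$. Let $\min(n,d)\to\infty$ and then $\epsilon\to0$. Bounded convergence in $\theta$ concludes. ∎

### 4.3 Collapse to the majority vote

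We now return to the unmodified scheme with the SVM. The first step is deterministic. Write $\bar Y=n^{-1}\sum_iY_i$.

**Lemma 5.** *Let $a=\min(C,1)$, $\rho\in\mathbb R$ and $z\in\mathcal H$, and define $D\ge0$ by*
$$D^2=\sum_{i,j}\bigl(k(Z_i,Z_j)-\rho-\mathbf 1_{i=j}\bigr)^2+n\sum_i\bigl(k(Z_i,z)-\rho\bigr)^2 .$$
*If $4aD<|\bar Y|$, then $\hat f(z)+\hat b$ has the sign of $\bar Y$.*

*Proof.* We may assume $0<\bar Y<1$. The optimality conditions for (2) (see [5]) give $\hat f=\sum_i\beta_ik(Z_i,\cdot)$, where $\beta_i=\alpha_iY_i$, $0\le\alpha_i\le C$ and $\sum_i\beta_i=0$. The margin $Y_i(\hat f(Z_i)+\hat b)$ is at least $1$ if $\alpha_i<C$, and at most $1$ if $\alpha_i>0$.

Let $E$ be the matrix with entries $k(Z_i,Z_j)-\rho-\mathbf 1_{i=j}$, so that $\|E\|_{op}\le D$. Put $g=E\beta$. Since the $\beta_i$ sum to zero, $\hat f(Z_i)=\beta_i+g_i$.

We claim that $|\beta|\le2a\sqrt n$. This is clear if $C\le1$. Otherwise $D<1/4$, and
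$$\tfrac34|\beta|^2\le\beta^T(I+E)\beta=\sum_i\alpha_iY_i(\hat f(Z_i)+\hat b)\le\sum_i\alpha_i\le\sqrt n\,|\beta| .$$
Cauchy–Schwarz now gives $n^{-1}\sum_i|g_i|\le2aD$ and $|\hat f(z)|\le2aD$.

The $i$-th margin equals $\alpha_i+Y_i(g_i+\hat b)$. With $w_i=(g_i+\hat b)_+$, the margin conditions imply
$$\alpha_i\ge a(1-w_i)\ \text{ if }Y_i=1,\qquad\alpha_i\le a(1+w_i)\ \text{ if }Y_i=-1 .$$
Inserting these bounds in $\sum_i\alpha_iY_i=0$ gives $\bar Y\le n^{-1}\sum_iw_i\le\hat b_++2aD$. Hence $\hat b\ge\bar Y-2aD$, and $\hat f(z)+\hat b\ge\bar Y-4aD>0$. ∎

From now on the sample size is $n=n_d\to\infty$, and $\phi_d$ denotes the SVM classifier $\phi_{n_d,d}$. Until Section 4.5, $\gamma>0$ is fixed. Define the **effective sample size**
$$\kappa_d=n_d\,e^{-2\gamma T_d}.$$

**Assumption 3.** *$s_d=o(1+T_d/\log n_d)$.*

This holds for every sequence $(n_d)$ when $s_d\to0$, and in particular for exact measurements. Corollary 2 verifies it on regular grids for all $\lambda_d\to0$, up to a stretched exponential sample size.

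**Proposition 1.** *Let Assumptions 1–3 hold and let $\mathbb EY\ne0$. Allow the cost to depend on the data, subject to a deterministic bound $C\le C_d\in(0,\infty]$. If $\Lambda=\limsup_d\min(C_d,1)\kappa_d$ is finite, then*
$$\limsup_d|\mathbb EL(\phi_d)-L_0|\le\frac{32\Lambda^2\,\mathbb E\bigl[(1-k(X,X'))^2\bigr]}{(\mathbb EY)^2}.$$

*Proof.* Put $a_d=\min(C_d,1)$, and apply Lemma 5 at the test point $z=Z$ with a deterministic $\rho$. We have $\bar Y\to\mathbb EY$ in probability, and
$$|\mathbb EL(\phi_d)-L_0|\le P(\phi_d(W)\ne\operatorname{sign}\mathbb EY).$$
By Markov's inequality, it suffices to prove that
$$\limsup_da_d^2\,\mathbb ED^2\le2\Lambda^2\,\mathbb E\bigl[(1-k(X,X'))^2\bigr].$$
We start from $\mathbb ED^2\le n\rho^2+2n^2\mathbb E[(k(Z,Z')-\rho)^2]$ and split the indices into two subsequences.

Where $\gamma T\le2\log n$, Assumption 3 gives $s\to0$. Take $\rho=e^{-2\gamma T}$. Then
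$$a_d^2\,\mathbb ED^2\le(a_d\kappa_d)^2\Bigl(\frac1n+2\,\mathbb E\bigl[(e^{2\gamma T}k(Z,Z')-1)^2\bigr]\Bigr).$$
By Lemmas 3 and 1(2), $e^{2\gamma T}k(Z,Z')\to k(X,X')$ in $L^2$. This gives the required bound.

Where $\gamma T>2\log n$, Assumption 3 gives $\log n=o(T/s)$. Take $\rho=0$. By parts 3 and 1 of Lemma 1,
$$\mathbb E[k(Z,Z')^2]\le\mathbb Ee^{-2\gamma\|\xi-\xi'\|^2}\le e^{-2\gamma T}+2e^{-cT/s}=o(n^{-2}).$$
Hence $\mathbb ED^2\to0$. ∎

### 4.4 Assembling the results

**Theorem 2.** *Under Assumptions 1–3, some choice of costs makes $(\phi_d)$ universally consistent if and only if*
$$n_d\exp\bigl(-2\gamma\operatorname{tr}(M\Gamma_d)\bigr)\to\infty .$$
*A given deterministic sequence $C_d\to0$ does so if and only if $C_d\kappa_d\to\infty$. More precisely:*

*(a) If $C_d\to0$ and $C_d\kappa_d\to\infty$, then for every law, every $\epsilon>0$ and all large $d$,*
$$P\bigl(L(\phi_d)>L^*+\epsilon\bigr)\le\exp\bigl(-\epsilon^2/(256\,C_d)\bigr).$$

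*(b) If $\min(C_d,1)\kappa_d\to0$, then $\mathbb EL(\phi_d)\to L_0$ for every law with $\mathbb EY\ne0$.*

*(c) If $\liminf_d\min(C_d,1)\kappa_d<\infty$, then for every $\epsilon>0$ some law supported on two curves has $L^*=0$ and $\limsup_d\mathbb EL(\phi_d)\ge\frac12-\epsilon$.*

*Parts (b) and (c) also hold for data dependent costs bounded by $C_d\in(0,\infty]$.*

*Proof.* (a) We follow the usual approximation and estimation argument for the SVM [18], with a comparison function rescaled to offset the noise. Since $\kappa_d\to\infty$, eventually $2\gamma T\le\log n$, so $s\to0$. Lemma 4 gives $f$ with $\mathbb E(1-Yf(X))_+\le2L^*+\epsilon/4$. Put
$$f_d=e^{\gamma T}f .$$
Apply Lemma 1(2) with $V_d=A_dX-y$ to each term $k(y,\cdot)$ of $f$. This shows that $f_d(Z)\to f(X)$ in $L^2$. Moreover, with $r=\sqrt{2C_dn}\to\infty$,
$$\|f_d\|_k^2/r^2=\|f\|_k^2/(2C_d\kappa_d)\to0 .$$

Comparison with $(0,0)$ in (2) gives $\sup|\hat f|\le\|\hat f\|_k\le r$. Also $|\hat b|\le1+r$: when both labels occur, moving a larger offset toward $0$ would decrease (2). So for large $d$, both $\hat f+\hat b$ and $f_d$ belong to
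$$\mathcal F=\{g+b:\ \|g\|_k\le r,\ |b|\le1+r\}.$$

Let $\Delta$ be the supremum over $\mathcal F$ of the absolute difference between the empirical and true hinge risks for $(Z,Y)$. Since $k(z,z)=1$, symmetrization and contraction [1] give $\mathbb E\Delta\lesssim r/\sqrt n=\sqrt{2C_d}\to0$. The losses lie in $[0,4r]$, so the bounded differences inequality gives
$$P(\Delta>\mathbb E\Delta+\epsilon/4)\le\exp\bigl(-\epsilon^2/(256\,C_d)\bigr).$$
By optimality in (2), the hinge risk of $\hat f+\hat b$ is at most
$$\mathbb E(1-Yf_d(Z))_++\|f_d\|_k^2/r^2+2\Delta .$$
For large $d$, this is at most $2L^*+\epsilon$ outside the event above. Inequality (5) proves (a).

(b) This is Proposition 1 with $\Lambda=0$.

(c) Pass to a subsequence along which $\Lambda<\infty$. Choose the law of $Y$ with $\mathbb EY\ne0$ and $L_0\ge(1-\epsilon)/2$, and let $X=Yx$ with $x\ne0$. Then $L^*=0$ and $1-k(X,X')\le4\gamma\|x\|^2$. The bound of Proposition 1 is below $\epsilon/2$ when $\|x\|$ is small.

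The two equivalences follow. If $\kappa_d\to\infty$, apply (a) with $C_d=\kappa_d^{-1/2}$. If not, apply (c) with $C_d=\infty$. For a given sequence $C_d\to0$, parts (a) and (c) cover complementary cases. ∎

When $T_d$ is bounded and $s_d\to0$, the sample size and the grid need not be related at all.

**Corollary 1.** *Suppose either that the measurements are exact and Assumption 2 holds, or that Assumption 1 holds in the regular case with $\lambda_d\gtrsim p^{-2m/(2m+1)}$. If the cost satisfies $C(n)\to0$ and $nC(n)\to\infty$, then for every law of $(X,Y)$ the SVM satisfies*
$$\lim_{\min(n,d)\to\infty}\mathbb EL(\phi_{n,d})=L^* .$$

*Proof.* In the first case $T_d=s_d=0$. In the second, Lemma 2 shows that $T_d$ is bounded and $s_d\to0$. Theorem 2(a) thus applies along every sequence of pairs $(n,d)$ with $\min(n,d)\to\infty$. ∎

Consider the regular case with $\lambda=p^{-2m/(2m+1)}$, the order used in [15]. Lemmas 1–3, together with $\operatorname{tr}(M-M_1)\to0$, give
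$$\|D^mZ-D^mX\|_2^2\to\sigma^2c_m>0\quad\text{in probability}.$$
So the estimated derivatives are inconsistent, yet the classifier built on them is consistent. One can smooth less still, by a logarithmic factor.

**Corollary 2.** *Under Assumption 1, in the regular case, suppose that $\log n=o(p^{1/(4m+1)})$. Put*
$$\lambda_d^*=\left(\frac{\gamma\sigma^2}{2m^2\sin(\pi/(2m))\;p\log n}\right)^{2m/(2m+1)}.$$

1. *If $\liminf\lambda_d/\lambda_d^*>1$, the SVM with cost $\kappa_d^{-1/2}$ is universally consistent.*
2. *If $\limsup\lambda_d/\lambda_d^*<1$, then $\mathbb EL(\phi_d)\to L_0$ for every law with $\mathbb EY\ne0$ and every choice of costs.*

*Proof.* By Lemma 2 and a weighted geometric mean,
$$\frac s{1+T/\log n}\lesssim\min\Bigl\{\frac{R^{(4m+1)/2}}p,\ \frac{\log n}{\sqrt R}\Bigr\}\le\Bigl(\frac{(\log n)^{4m+1}}p\Bigr)^{1/(4m+2)}\to0 .$$
So Assumption 3 holds. Let $R^*=(\lambda_d^*)^{-1/(2m)}$, which is $o(p)$. By Lemma 2, the ratio $2\gamma T/\log n$ has the order of $(R/R^*)^{2m+1}$, and is equivalent to it along subsequences where $R/R^*$ is bounded. Hence $\kappa_d\to\infty$ in case 1 and $\kappa_d\to0$ in case 2. Theorem 2 concludes. ∎

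In case 2, Theorem 1 shows that the iterated limit is still $L^*$, and that a validated rule reaches $L^*$ from the same data. The samples thus retain the information, but the SVM in the derivative metric cannot use it, and the iterated limit does not reveal this.

### 4.5 Tuning the kernel

One might try to compensate for a large $T$ by decreasing $\gamma$. For polynomial sample sizes, this cannot improve the exponent in Corollary 1.

**Theorem 3.** *Consider the regular case with Gaussian errors. Suppose that $n_d\le p^K$ and $\lambda_d\le p^{-\vartheta}$, for some $K>0$ and $\vartheta>2m/(2m+1)$. There is a law supported on finitely many curves, with $L^*=0$, such that $\liminf_d\mathbb EL(\phi_d)>0$ however $\gamma$ and $C$ are chosen from the learning set.*

*Proof.* The idea is to compare finite differences of the decision function in a noise direction and in a signal direction.

*The law.* By Lemma 2, there is $\omega\in(0,1/2)$ such that $\delta=p^{-\omega}$ satisfies $T\ge\delta^{-4}$ and $s\le\delta^2T$ for large $d$. Choose odd integers $q<r$ with $q\omega\ge K$ and $2r\omega>K+q$. Let $\mathbf e$ be the constant function $1$, and put $x_l=(r/2-l)\mathbf e$. Define the law by
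$$P\bigl(X=x_l,\ Y=(-1)^l\bigr)=\frac{2+(-1)^l}{2r+2},\qquad0\le l\le r .$$
Then $L^*=0$ and $\mathbb EY=1/2$. Splines reproduce constants, so $Z_i=X_i+\xi_i$.

Let $F=\hat b+\sum_i\beta_ik(Z_i,\cdot)$ be the decision function. Call $z\in\mathcal H$ *good* if $z+x_l$ receives the label $(-1)^l$ for every $l$. If $\xi_0=S\varepsilon_0$ is the noise of the test curve, then
$$\mathbb EL(\phi_d)\ge\frac{P(\xi_0\text{ is not good})}{2r+2}.\tag{6}$$
Let $i^*$ maximize $|\beta_i|$, and put
$$v=\xi_{i^*}/p,\qquad z_j=\xi_0+(q/2-j)v\quad(0\le j\le q).$$
We show that, with probability tending to one, some $z_j$ is not good.

*A likely event.* By Lemma 1(1), polarization and a union bound, with probability tending to one,
$$|\langle\xi_i,\xi_{i'}\rangle-T\mathbf 1_{i=i'}|\le s\log^2p\qquad\text{for all }0\le i,i'\le n .$$
We may also assume $\bar Y\ge1/4$. The quantities $s\log^2p$, $\sqrt T$ and $T/p$ are all $o(\delta T)$. On this event, therefore,
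$$\begin{gathered}\|Z_i-Z_{i'}\|^2=2T+o(\delta T),\qquad\|Z_i-z\|^2=2T+o(\delta T),\\ p\langle v,Z_i-z\rangle=T\mathbf 1_{i=i^*}+o(\delta T),\end{gathered}\tag{7}$$
uniformly over distinct $i,i'\ge1$ and over $z=\xi_0+tv+t'\mathbf e$ with $|t|,|t'|\le r$.

*Large $\gamma$.* Suppose $\gamma T>\log^2p$. In Lemma 5 with $\rho=0$, all these $z$ have $D^2\le2n^2e^{-2\log^2p}\to0$. They all receive the label $1$, so no $z_j$ is good.

*Small $\gamma$.* Suppose $\gamma T\le\log^2p$. By (7), $k(Z_i,z)=e^{-2\gamma T}(1+o(1))$ uniformly. Put $H=e^{-2\gamma T}|\beta_{i^*}|$. If $H=0$, then $F$ is constant and no point is good, so assume $H>0$.

For every odd $N$ and all $u,z\in\mathcal H$,
$$\sum_{j=0}^N(-1)^j\binom Nje^{\gamma(N/2-j)^2\|u\|^2}F\bigl(z+(N/2-j)u\bigr)=\sum_i\beta_ik(Z_i,z)\bigl(2\sinh(\gamma\langle u,Z_i-z\rangle)\bigr)^N.\tag{8}$$
Indeed, the offset cancels under $j\mapsto N-j$. The rest follows from the binomial formula and
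$$k(Z_i,z+tu)=k(Z_i,z)\,e^{2\gamma t\langle u,Z_i-z\rangle-\gamma t^2\|u\|^2}.$$

First take $(N,u,z)=(q,v,\xi_0+x_0)$. By (7), the term $i^*$ on the right of (8) has modulus $H(2\gamma T/p)^q(1+o(1))$. The other terms are negligible in total, because $n\delta^q\le1$. The weights on the left are bounded, since $\gamma\|v\|^2\to0$. Hence some $j$ satisfies
$$|F(z_j+x_0)|\gtrsim H(\gamma T/p)^q .$$

Suppose that this $z_j$ is good, and take $(N,u,z)=(r,\mathbf e,z_j)$. Every term on the left of (8) is then nonnegative. Since $\gamma|\langle\mathbf e,Z_i-z_j\rangle|\lesssim\gamma\sqrt T\to0$, we obtain
$$|F(z_j+x_0)|\lesssim nH(\gamma\sqrt T)^r .$$
The two bounds give
$$p^{2r\omega}\le T^{r/2}\lesssim np^q(\gamma T)^{r-q}\le p^{K+q}(\log p)^{2r}.$$
This is false for large $d$, so $z_j$ is not good.

*Back to the test curve.* Condition on the learning curves, labels and errors. Then $z_j=S(\varepsilon_0+(q/2-j)\varepsilon_{i^*}/p)$ is the image of a shifted Gaussian vector. The total variation distance between the conditional laws of $z_j$ and $\xi_0$ is at most $q\max_{1\le i\le n}|\varepsilon_i|/(\sigma p)$. This tends to zero in probability, because the maximum is at most $2\sigma\sqrt p$ with probability tending to one. A union bound over $j$ gives
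$$1-o(1)\le(q+1)\,P(\xi_0\text{ is not good})+o(1).$$
By (6), $\liminf_d\mathbb EL(\phi_d)\ge1/(2(q+1)(r+1))$. ∎

In particular, take Gaussian errors in the regular case, a sample size at most polynomial in $p$, and $\lambda=p^{-\vartheta}$ with $\vartheta>0$. By Corollary 1 and Theorem 3, the derivative based Gaussian SVM can be tuned to universal consistency if and only if $\vartheta\le2m/(2m+1)$.
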